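# Learning Non-Markovian Noise from Controlled Density Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fokker-Planck matching fits a controlled stochastic differential equation to the one-time laws of a system and discards their coupling across time. We ask what is lost when the noise is not known to be white. We consider additively controlled equations perturbed by an arbitrary continuous process, with the drift, the diffusion and the law of that process all unknown. For autonomous elliptic systems we prove a dichotomy: the one-time laws under open-loop controls determine the entire path law if and only if there is no direction along which the drift is affine and the diffusion is constant. We then find minimax exponents for additive $\gamma$-Hölder noise when each of $N$ runs is observed at a single instant. For typical drifts of finite smoothness, the path law is learned at the rate $(\log N)^{-\gamma+o(1)}$, which even $N$ complete trajectories cannot improve. For analytic periodic drifts without such a direction, the exponent is exactly $\gamma/(1+\gamma)$.

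**Keywords.** Controlled stochastic differential equation, identifiability, non-Markovian noise, snapshots, minimax rates.

**Mathematics Subject Classification.** 60H10, 62G05, 93B30.

## 1 Introduction

Models of noisy dynamics are used to compute hitting probabilities, accumulated risks and the effect of feedback. These quantities depend on the law of whole trajectories. The estimator of Brogat-Motte, Bonalli and Rudi [6], building on [5], is trained and certified only on *density flows*, the one-time laws under each control. In one experiment its authors observe that the fitted distributions are accurate while the fitted paths look different from the true ones [6, Section 5.1.1].

Without controls this is unavoidable, since one flow of marginals is shared by many processes. In [6], however, one model must reproduce the flows of a whole family of controls. This suggests a question.

> *If a model has the correct density flow under every open-loop control, must it have the correct path law, even when the real noise may have memory?*

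We study it for the system

$$X^u_t=Z_t+\int_0^t\big(b(s,X^u_s)+u_s\big)\,ds+\int_0^t\sigma(s,X^u_s)\,dW_s\in\mathbb R^n,\qquad t\in[0,T].\tag{1}$$

The *disturbance* $Z$ contains the initial state and any further noise, for instance colored, fractional or heavy-tailed. If $Z$ is constant in time, (1) is an ordinary controlled SDE with additive input, as in both controlled experiments of [6].

**Contributions.** Theorem 4.1 answers the question. If the system is nonlinear in every direction, however weakly, its density flows determine its path laws. This needs no Markov, Gaussian, stationarity or moment assumption on $Z$. If an elliptic system has one linear direction, another system has the same flows and different path laws. Theorem 4.3 measures the statistical cost of discarding trajectories. For typical Sobolev drifts the minimax exponent is unchanged. For analytic periodic drifts it falls from $\gamma$ to $\gamma/(1+\gamma)$.

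### 1.1 Related work

**Identification from marginals.** Uniqueness is known for gradient drifts [16, 12], for linear equations [11], and under rank conditions when the diffusion is known [18]. Yu and Li [21] identify smooth autonomous elliptic SDEs from a comeager set of initial densities. Duffield [8] describes all SDEs with a given flow. These results compare Brownian SDEs with one another, so they assume the Markov property. In Theorem 4.1 the competing system may have arbitrary memory, and the Markov property becomes a conclusion (Remark 1).

**Processes with equal marginals.** Gyöngy's mimicking theorem [13] and fake Brownian motions [14, 2] show how little a single flow determines. We identify when such imitations can survive all open-loop controls.

**Noise spectroscopy.** The closest idea is the recovery of noise correlations from final measurements of a pulsed qubit. Norris, Paz-Silva and Viola [19] reconstruct leading polyspectra of stationary noise from a truncated cumulant expansion. Sample complexity bounds under a Gaussian assumption appear in [17]. Ensemble observability [22] recovers initial laws from output marginals. The characteristic function of Chevyrev and Lyons [7] uses a family of linear equations driven by the path. Here there is one unknown equation, and the target is the whole path law.

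**Path-space rates.** With complete trajectories, the empirical law of an Itô process converges at the rate $(\log N)^{-1/2}$ [15]. Logarithmic rates are thus intrinsic to large classes of processes. We know of no earlier minimax rate for non-Markovian path laws from snapshots.

**Borrowed tools.** We turn an additive control into a rapidly varying shift, as in Agrachev and Sarychev [1]. Lemma 3.2 is a vector form of a theorem of Beurling [3]. Phase cycling comes from magnetic resonance [4]. The contrast between finite and analytic smoothness is familiar from deconvolution [10].

### 1.2 Paper organisation

Section 2 states the problem, Section 3 the method and Section 4 the guarantees. Section 5 concludes, and Section 6 contains the proofs.

### 1.3 Paper notations

We write $a=\sigma\sigma^\top$, $\mathbf c=(b,a)$ and $e_\xi(x)=e^{i\xi\cdot x}$. The canonical basis is $(\mathbf e_i)$, and dot products are bilinear. For a pair $g=(g^b,g^a)$ of vector and symmetric matrix coefficients, possibly complex, let

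$$\mathcal L[g]f=g^b\cdot\nabla f+\tfrac12\operatorname{tr}(g^a\nabla^2f),\qquad \ell_g(\eta)=i\,g^b\cdot\eta-\tfrac12\,\eta\cdot g^a\eta .$$

For a bounded function $g$ on $\mathbb R^n$, $\operatorname{sp}(g)$ is the support of its distributional Fourier transform with the origin removed. The norm $\|z\|_\gamma$ is the supremum norm plus the $\gamma$-Hölder seminorm. Path laws are compared by $d(P,P')=\inf\mathbb E[\|X-X'\|_\infty\wedge1]$, the infimum being over couplings. Constants $c,C>0$ may change between lines, and $\Lambda=\log N$.

## 2 Problem setting

A *system* $S$ consists of $b$, an $n\times n$ matrix field $\sigma$, and the law of $Z$. Controls are bounded measurable functions $u:[0,T]\to\mathbb R^n$. All systems satisfy the following assumptions.

**(A1) Coefficients.** We have $b(t,x)=A(t)x+\beta(t,x)$ with $A$ continuous. The maps $\beta$ and $\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $t$.

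**(A2) Exogenous disturbance.** The process $Z$ has continuous paths, is independent of the Brownian motion $W$, and does not depend on $u$.

**Density flows and path laws.** Let $P^u$ be the law of the path $X^u$. Two systems are *equivalent* if $X_t^u$ has the same law in both, for all $u$ and $t$. Densities need not exist. A system is *elliptic* if $a\succeq\kappa I$ for some $\kappa>0$.

**Flat directions.** A vector $\nu\ne0$ is *flat at time $t$* if $\beta(t,\cdot)$ and $a(t,\cdot)$ are constant on every line parallel to $\nu$. Equivalently, the drift is affine and the diffusion is constant on those lines. If $b$ and $a-\kappa I$ have compact support, as in the localization of [6], there is no flat direction at time $t$ unless both vanish identically at that time.

**Example 1 (An imitation that survives every control).** Let $n=1$, $b(x)=-x$ and $\alpha\sim\mathcal N(0,1)$. The choice $\sigma=\sqrt2$, $Z_t=\alpha$ is a controlled Ornstein–Uhlenbeck process. The choice $\sigma=0$, $Z_t=(1+t)\alpha$ gives $X_t^u=\alpha+\int_0^te^{s-t}u_s\,ds$. The two systems are equivalent, although the second is deterministic after time zero. Under the feedback $u=-kX$, $k>0$, their long-run variances are $(1+k)^{-1}$ and $(1+k)^{-2}$.

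## 3 Proposed method

### 3.1 Response identity

Suppose $A=0$ and put $w_t=\int_0^tu_s\,ds$. The process $X^u-w$ has coefficients $\mathbf c(t,\cdot+w_t)$. Moving $w$ quickly therefore averages the coefficients in space. A wide average switches the nonlinearity off, and a short interruption of this averaging acts as a pulse. The joint response to several pulses depends on the noise at all the pulse times.

**Lemma 3.1 (Response identity).** *Let $S,S'$ be equivalent, with $A=A'=0$. There are bounded measurable functions of time $\bar{\mathbf c}=(\bar b,\bar a)$ and $\bar{\mathbf c}'$, with $\bar a,\bar a'\succeq0$, such that the following holds. Put $\Xi=Z+G$, where $G_t=\int_0^t\bar b\,ds+\int_0^t\bar a^{1/2}dW$, and define $\Xi'$ likewise. Then*

$$\mathbb E\Big[e^{i\eta\cdot\Xi_t}\big(\mathcal L[g_1(\cdot+\Xi_{s_1})]\cdots\mathcal L[g_k(\cdot+\Xi_{s_k})]e_\eta\big)(0)\Big],\qquad g_j=\mathbf c(s_j,\cdot)*\varphi_j,\tag{2}$$

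*equals its primed counterpart for all $k\ge0$, $t>0$, $0\le s_1\le\dots\le s_k\le t$, $\eta\in\mathbb R^n$, and Schwartz functions $\varphi_j$ of zero integral. If $\mathbf c-\mathbf c'$ does not depend on $x$, it equals $\bar{\mathbf c}-\bar{\mathbf c}'$ for almost every time.*

**Lemma 3.2 (Extraction of a plane wave).** *Let $g$ be bounded, continuous and vector-valued.*

1. *If $\xi\in\operatorname{sp}(g)$, there are $m\ne0$ and Schwartz functions $\varphi_l$ of zero integral such that $g*\varphi_l\to me_\xi$, boundedly and pointwise, together with every derivative.*
2. *If $\operatorname{sp}(g)\subset\nu^\perp$, then $g$ is constant along $\nu$.*

For plane waves the product in (2) is explicit:

$$\big(\mathcal L[m_1e_{\xi_1}(\cdot+z_1)]\cdots\mathcal L[m_ke_{\xi_k}(\cdot+z_k)]e_\eta\big)(0)=\Pi(\eta)\,e^{i\sum_j\xi_j\cdot z_j},\qquad \Pi(\eta)=\prod_{j=1}^k\ell_{m_j}\Big(\eta+\sum_{l>j}\xi_l\Big).\tag{3}$$

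The response is thus a nonzero polynomial times a multi-time characteristic function.

### 3.2 Estimator

For the quantitative results, all the noise is placed in $Z$.

**(A3) Nonlinear drift.** We have $\sigma=0$, and $b=b(x)$ is Lipschitz with no flat direction. It is either compactly supported, or $2\pi\mathbb Z^n$-periodic with zero mean.

Let $\hat b(\xi)=\int b\,e_{-\xi}$. The integral is over $\mathbb R^n$ in the first case. In the second it is over a period cell, and $\xi\in\mathbb Z^n$. By Lemma 3.2 we can fix a basis $\xi^1,\dots,\xi^n$ with $\hat b(\xi^i)\ne0$.

**(A4) Hölder disturbance.** For given $\gamma\in(0,1]$ and $M>0$, we have $\mathbb E\exp(\|Z\|_\gamma/M)\le2$.

For large $M$ this covers Brownian noise when $\gamma<1/2$, and fractional Brownian noise when $\gamma$ is below the Hurst index.

**Lemma 3.3 (Pulse moments).** *Assume (A3) and (A4), with $b$ known. Fix $\delta\in(0,1)$ and $C_0\ge1$. Take $D\le\Lambda^{1-\delta}$ disjoint intervals $I_1<\dots<I_D$ of length $\tau$ in $[0,T]$. Take frequencies $\xi_j$ and $\eta\in\mathbb R^n$ such that $\tau^{-1},|\eta|,|\xi_j|,|\hat b(\xi_j)|^{-1}\le\Lambda^{C_0}$. For large $N$, uniformly in these choices,*

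$$\Phi(\eta)=\mathbb E\Big[e^{i\eta\cdot Z_T}\prod_{j=1}^D\frac1\tau\int_{I_j}e^{i\xi_j\cdot Z_s}ds\Big]\tag{4}$$

*can be estimated from at most $\sqrt N$ independent terminal states, with mean absolute error at most $\exp(-\Lambda^{1-\delta/2})$.*

**Path law estimator.** We use the moments (4) as Fourier coefficients of a smoothed joint law of $Z_T$ and the angles $\xi^i\cdot Z_{t_j}$ modulo $2\pi$ on a time grid. We unwrap the angles backwards from $T$ to obtain a law for $Z$, and insert it in (1). Section 6.6 specifies the parameters.

## 4 Learning guarantees

### 4.1 Identifiability of path laws

**Theorem 4.1 (Dichotomy).**

1. *Suppose $S$ has no flat direction at any time. Then every system $S'$ equivalent to $S$ satisfies $P'^u=P^u$ for every $u$. Moreover $b-b'$ and $a-a'$ depend only on time.*
2. *Suppose $S$ is elliptic and some $\nu$ is flat throughout an open time interval. Then there is an equivalent elliptic system with $P'^u\ne P^u$ for every $u$.*

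*In particular, the density flows of an autonomous elliptic system determine its path laws if and only if it has no flat direction.*

*Sketch of the proof.* One pulse identifies the coefficients up to functions of time, which can be absorbed into $Z$. Several pulses give the characteristic function of $\Xi$ at the frequencies present in the coefficients. These may form only a lattice, but continuity of paths removes the resulting ambiguity. Along a flat direction, a Gaussian component of the noise can be reflected without changing any marginal. ∎

**Corollary 4.2 (Small inputs and feedback).**

1. *Let $U\subset\mathbb R^n$ lie in no affine hyperplane. Two elliptic systems are equivalent as soon as their flows agree for all $U$-valued step controls.*
2. *In Theorem 4.1(1), the path laws also agree under every policy that, at finitely many fixed times, selects one of finitely many control values as a measurable function of the past trajectory.*

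Thus $n+1$ arbitrarily small input values suffice.

**Remark 1 (Certifying the Markov property).** Suppose a fitted Brownian SDE without flat directions reproduces all density flows of a system (1). Then that system is Markov and has the fitted generator. In the controlled Ornstein–Uhlenbeck and Dubins experiments of [6], every direction is flat, so density flows cannot give this certificate there.

**Remark 2 (Full actuation is needed).** Restrict the controls to a proper subspace $E$, and take $\sigma=0$ and $b$ compactly supported. Let $x_*$ be far from $E+\operatorname{supp}b$, let $\alpha$ be a fair sign, and let $\phi$ be continuous and change sign. With the disturbances $x_*+\alpha\phi\,\mathbf e_1$ and $x_*+\alpha|\phi|\,\mathbf e_1$, the state never meets $\operatorname{supp}b$. The flows agree and the path laws differ.

### 4.2 Minimax learning rates

In each of $N$ independent runs, the learner chooses a control $u$ and a time $t$, possibly adaptively, and observes only $X_t^u$. For $\sigma=0$ and a known bounded Lipschitz drift $b(x)$, define

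$$\mathcal R_N(b)=\inf_{\text{learners}}\ \sup_{Z\text{ satisfying (A4)}}\ \mathbb E\sup_u d(\hat P^u,P^u).$$

Let $\mathcal R^{\rm path}_N(b)$ be the same risk when every run reveals its whole trajectory.

**(A5) Finite smoothness.** For some $c_0,q>0$, we have $|\hat b(l\xi^i)|\ge c_0l^{-q}$ for all $i$ and all integers $l\ge1$.

**Theorem 4.3 (Learning rates).** *As $N\to\infty$:*

1. *For every $b$, $\ \mathcal R_N(b)\ge\mathcal R_N^{\rm path}(b)\ge c(\log N)^{-\gamma}$.*
2. *Under (A3) and (A5), $\ \mathcal R_N(b)=(\log N)^{-\gamma+o(1)}$.*
3. *Under (A3) alone, $\ \mathcal R_N(b)\le(\log N)^{-\gamma/(1+\gamma)+o(1)}$.*
4. *If $b$ has a bounded holomorphic extension to a strip around $\mathbb R^n$, then $\mathcal R_N(b)\ge(\log N)^{-\gamma/(1+\gamma)-o(1)}$.*

*The upper bounds use only non-adaptive controls and observations at time $T$.*

*Sketch of the proof.* Accuracy $\varepsilon$ requires about $\varepsilon^{-1/\gamma}$ grid times, with frequencies up to $1/\varepsilon$ at each. Lemma 3.3 allows almost $\log N$ pulses. Under (A5), one pulse produces any required frequency. An analytic drift has to build that frequency from about $1/\varepsilon$ interactions. ∎

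For example, the exponent for $b(x)=\sin x$ is exactly $\gamma/(1+\gamma)$. Smoothness improves the rates for density flows in [6], but it makes memory harder to learn.

**Corollary 4.4 (Unknown drift).** *Let $\mathcal B$ be a class of drifts of one of the two types in (A3). Assume common bounds on the supremum norm, the Lipschitz constant and, if compact, the support. Assume a common basis $(\xi^i)$ with $|\hat b(\xi^i)|$ uniformly bounded below. Then a learner who knows only $\mathcal B$ attains the bound of Theorem 4.3(3), uniformly over $\mathcal B$. If (A5) holds uniformly, the bound of Theorem 4.3(2) is attained.*

### 4.3 Application to Sobolev spaces

Assumption (A5) is typical for compactly supported Sobolev drifts. The Fourier transform of $(1-|x|)_+^2$ is $4(\xi-\sin\xi)/\xi^3\asymp(1+\xi^2)^{-1}$. Tensor products, convolution powers and scaling therefore give a function $\phi$ of any prescribed Sobolev regularity, supported in any ball around zero, with $\hat\phi(\xi)\ge c(1+|\xi|)^{-q}$ for some $q$.

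Fix any compactly supported $b$ and any basis $(\xi^i)$. The set of $\lambda\in\mathbb R$ such that

$$|\hat b_1(l\xi^i)+\lambda\hat\phi(l\xi^i)|<l^{-2}\hat\phi(l\xi^i)$$

has measure at most $2l^{-2}$, and the left side vanishes for at most one $\lambda$. By the Borel–Cantelli lemma, $b+\lambda\phi\,\mathbf e_1$ satisfies (A5) for almost every $\lambda$.

## 5 Conclusion

For a fully actuated system that is nonlinear in every direction, open-loop density flows contain the whole path law. For typical Sobolev drifts they even give the same minimax exponent as trajectories.

The rates are sharp in the exponent only. They are proved for additive noise and autonomous drifts, and the estimator uses large, rapidly varying controls. For bounded controls we prove identifiability but no rate. For time-dependent coefficients, Theorem 4.1 does not cover flat directions that rotate or occur only at isolated times.

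## 6 Proofs

Sections 6.1–6.4 establish identifiability. Sections 6.5–6.8 establish the rates.

### 6.1 Proof of Lemma 3.1

**1. Stability.** Consider measurable fields $g=(g^b,g^a)$ on $[0,T]\times\mathbb R^n$ with $g^a\succeq0$, sharing one bound and one Lipschitz constant in $x$. Write $g^l\rightharpoonup g$ if $\int_0^tg^l(s,x)ds\to\int_0^tg(s,x)ds$ for all $t,x$. This convergence is metrizable.

For a continuous path $z$, let $R$ be a diffusion with $R_0=0$ and generator $\mathcal L[g(s,\cdot+z_s)]$. Its law is unique if $g^a$ has a Lipschitz square-root factor. Such a factor exists whenever $g^a$ has bounded continuous second derivatives in $x$ [20, Theorem 5.2.3].

If $g^l\rightharpoonup g$ and uniqueness holds for $g$, then $R^l\to R$ in law. Indeed, the laws are tight. For $f\in C_c^\infty$, the integrals $\int_0^t\mathcal L[g^l(s,\cdot+z_s)]f(\omega_s)ds$ converge uniformly over compact sets of paths $\omega$, as one sees by freezing $z$ and $\omega$ on a fine partition. Every limit point therefore solves the martingale problem for $g$.

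Let $\pi_t[g]$ be the law of $z_t+R_t$ when $z$ is drawn from the law of $Z$. Define $\pi_t'$ using $Z'$. Since $X_t^u-w_t$ has law $\pi_t[\mathbf c(\cdot,\cdot+w)]$, equivalence gives $\pi_t[g]=\pi'_t[g']$ for all pairs

$$(g,g')(s,x)=(\mathbf c,\mathbf c')(s,x+w_s),\qquad w\text{ Lipschitz},\quad w_0=0.$$

Let $\mathcal C$ be the closure of these pairs. By stability, the equality holds for every pair in $\mathcal C$ with bounded $x$-derivatives of all orders.

**2. Averaging.** Step functions $w$ generate the same closure. Hence $\mathcal C$ is stable under concatenation in time. Rapid alternation between two step functions shows that $\mathcal C$ is convex. It therefore contains $(\mathbf c,\mathbf c')*\varphi$ for every probability density $\varphi$.

For Gaussian $\varphi$ of covariance $l^2I$, this pair has $x$-gradient $O(1/l)$. By weak-$*$ compactness in $L^\infty(0,T)$, a subsequence converges to a pair $(\bar{\mathbf c},\bar{\mathbf c}')\in\mathcal C$ independent of $x$. This construction also gives the last assertion of the lemma.

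**3. Pulses.** Take disjoint intervals $I_1<\dots<I_k$ in $[0,t]$, and smooth probability densities $\varphi_j$ with integrable derivatives of all orders. For $\theta\in[0,1]^k$, put

$$h_j=\mathbf c*\varphi_j-\bar{\mathbf c},\qquad \mathbf c^\theta=\bar{\mathbf c}+\sum_j\theta_j1_{I_j}h_j .$$

Then $(\mathbf c^\theta,\mathbf c'^\theta)\in\mathcal C$, so $\pi_t[\mathbf c^\theta]=\pi_t'[\mathbf c'^\theta]$.

Let $H_{s,r}f=\mathbb Ef(\cdot+G_r-G_s)$. For fixed $z$ and $f\in C_b^\infty$, Itô's formula applied to $H_{s,r}f(R_s)$ gives

$$\mathbb Ef(R_r)=H_{0,r}f(0)+\sum_j\theta_j\int_{I_j\cap[0,r]}\mathbb E\big[(\mathcal L[h_j(s,\cdot+z_s)]H_{s,r}f)(R_s)\big]ds .$$

Apply this $k+1$ times, starting from $r=t$ and $f=e_\eta(\cdot+z_t)$. The result is a polynomial of degree at most $k$ in $\theta$, plus $O(|\theta|^{k+1})$ uniformly in $z$. After averaging over $z$, the polynomials of the two systems must agree.

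In the coefficient of $\theta_1\cdots\theta_k$, write each $H$ as an average of translations and move the translations to the right. Since $G$ has independent increments, this coefficient is the integral over $I_1\times\dots\times I_k$ of (2), with $h_j(s_j,\cdot)$ in place of $g_j$.

This integral is multilinear in the $h_j$. Taking differences in each $\varphi_j$ removes $\bar{\mathbf c}$. Every real Schwartz function $\varphi$ of zero integral is a multiple of such a difference, since $\varphi=(\varphi+C\psi)-C\psi$ with $\psi=(1+|x|^2)^{-n}$. Complex $\varphi$ follow by linearity. For these functions, (2) is continuous in $(s_1,\dots,s_k)$. Shrinking the intervals proves the identity for distinct times, and continuity extends it to coinciding times. ∎

### 6.2 Proof of Lemma 3.2

For $l>1/|\xi|$, choose a Schwartz function $\varphi_l$ with Fourier support in $B(\xi,1/l)$ and $g*\varphi_l\neq0$. It has zero integral. After multiplying it by a constant and translating it, we may assume $\|g*\varphi_l\|_\infty=1$ and $|g*\varphi_l(0)|\ge1/2$.

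The function $e_{-\xi}\,(g*\varphi_l)$ has Fourier support in $B(0,1/l)$. By Bernstein's inequality, its derivatives of order $j$ are $O(l^{-j})$. Pass to a subsequence along which its value at zero converges. This proves (1).

For (2), take a Schwartz function $\chi$ on $\mathbb R$ with $\hat\chi=1$ near zero. Since $\hat g$ is supported in $\nu^\perp$, we have $g(x)=\int g(x-s\nu)\,\varepsilon\chi(\varepsilon s)\,ds$ for every $\varepsilon>0$. Hence $|\partial_\nu g|\le\varepsilon\|\chi'\|_1\|g\|_\infty$. Let $\varepsilon\to0$. ∎

### 6.3 Proof of Theorem 4.1

**1. Removal of the linear part.** Let $\dot\Psi=A\Psi$ with $\Psi_0=I$, and let $V_t=Z_t+\int_0^tAV\,ds$. Then $\Psi^{-1}X^u$ solves (1) with disturbance $\Psi^{-1}V$, control $\Psi^{-1}u$, and bounded coefficients $\Psi_t^{-1}\beta(t,\Psi_tx)$ and $\Psi_t^{-1}\sigma(t,\Psi_tx)$. Consequently

$$\lambda^{-1}X_t^{\lambda u}\longrightarrow\Psi_t\int_0^t\Psi_s^{-1}u_s\,ds\quad\text{in probability as }\lambda\to\infty .$$

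Equivalent systems thus have the same $\Psi$. The common change of variables preserves (A1), (A2), equivalence and the absence of flat directions. We may therefore assume $A=A'=0$.

**2. The coefficients.** Fix $t>0$. Lemma 3.1 with $k=0$ shows that $\Xi_t$ and $\Xi_t'$ have the same law. Suppose $\xi\in\operatorname{sp}((\mathbf c-\mathbf c')(t,\cdot))$. Subtract the two sides of Lemma 3.1 with $k=1$ and $s_1=t$, and apply Lemma 3.2(1). For some $m\neq0$ we obtain

$$\ell_m(\eta)\,\mathbb Ee^{i(\eta+\xi)\cdot\Xi_t}=0\qquad\text{for all }\eta .$$

The second factor is nonzero near $\eta=-\xi$, and $\ell_m$ is a nonzero polynomial. This is a contradiction. Hence $\mathbf c-\mathbf c'$ is independent of $x$, and it equals $\bar{\mathbf c}-\bar{\mathbf c}'$ almost everywhere.

**3. Multi-time moments.** The functions $g_j$ in (2) are now common to both systems. Let $\xi_j\in\operatorname{sp}(\mathbf c(s_j,\cdot))$. By Lemma 3.2(1), dominated convergence and (3),

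$$\Pi(\eta)\big(\mathbb EF(\Xi)-\mathbb EF(\Xi')\big)=0,\qquad F(\omega)=\exp\Big(i\eta\cdot\omega_T+i\sum_j\xi_j\cdot\omega_{s_j}\Big).$$

The polynomial $\Pi$ is nonzero on a dense set of $\eta$. By continuity, $\mathbb EF(\Xi)=\mathbb EF(\Xi')$ for every such $F$.

**4. Unwrapping.** Since repeated times are allowed and the spectra are symmetric, these functions $F$ span an algebra closed under conjugation. Such an algebra of bounded continuous functions determines probability measures on a Polish space if it separates points [9, Chapter 3, Theorem 4.5].

Suppose two continuous paths are not separated, and let $\Delta$ be their difference. Then $\Delta_T=0$, and $\xi\cdot\Delta_s\in2\pi\mathbb Z$ for all $s$ and all $\xi\in\operatorname{sp}(\mathbf c(s,\cdot))$. The zero set of $\Delta$ is closed and nonempty. We show that it is open in $[0,T]$.

Let $\Delta_t=0$. By Lemma 3.2(2), $\operatorname{sp}(\mathbf c(t,\cdot))$ contains a basis. Choose bounded neighborhoods of its vectors so small that any selection of one point from each is still a basis. As $s\to t$, $\mathbf c(s,\cdot)\to\mathbf c(t,\cdot)$ as tempered distributions. For $s$ near $t$, the spectrum of $\mathbf c(s,\cdot)$ therefore meets every neighborhood. On these neighborhoods $|\xi\cdot\Delta_s|<2\pi$, which forces $\Delta_s=0$.

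Thus $\Delta\equiv0$, and $\Xi$ and $\Xi'$ have the same path law.

**5. Return to $X$.** Equation (1) makes sense with $\int_0^tu$ replaced by any continuous $w$ with $w_0=0$. For a bounded continuous path functional $F$, let $\Theta(w)=\mathbb EF(X^w)-\mathbb EF(X'^w)$. By (A1), $\Theta$ is bounded and continuous in the supremum norm.

Let $\Gamma$ be an independent Gaussian martingale starting at zero, with covariance rate $\bar a+\bar a'+I$. Drive both systems by $w+\Gamma$. Split $\Gamma$ into independent parts, and move the part of rate $\bar a$, together with $\int\bar b$, into the disturbance. The first system then has disturbance $\Xi$ and coefficients $(b-\bar b,\ a+\bar a'+I)$. Likewise, the second has disturbance $\Xi'$ and coefficients $(b'-\bar b',\ a'+\bar a+I)$.

These data coincide by Steps 2 and 4. Uniqueness in law gives $\mathbb E\,\Theta(w+\Gamma)=0$ for every $w$. By the Cameron–Martin formula, $\Theta(\Gamma)$ is orthogonal to all exponentials of Wiener integrals of $\Gamma$. These are total in $L^2$, so $\Theta(\Gamma)=0$ almost surely. Since $\Gamma$ has full support, $\Theta\equiv0$. This proves part (1).

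**6. Flat directions.** Return to the original coordinates, and let $\nu$ be flat on an open interval $J$. The path laws do not change if we replace $\sigma$ by $(a-\kappa I/2)^{1/2}$ and $Z$ by $Z+B$, where $B$ is an independent Brownian motion of covariance rate $\kappa I/2$.

For a continuous scalar function $\psi$, put $\mathcal T\psi(t)=\psi(t)\nu-\int_0^t\psi(s)A(s)\nu\,ds$. This Volterra operator is injective. Choose $\phi\in C_c^\infty(J)$ taking both signs, scaled so that $\mathcal T\phi$ has unit Cameron–Martin norm for $B$. Then $B=B^\perp+\alpha\mathcal T\phi$, with $\alpha\sim\mathcal N(0,1)$ independent of $B^\perp$.

Let $X^\perp$ be the solution with disturbance $Z+B^\perp$. If $\psi$ is supported in $J$, flatness shows that the disturbance $Z+B^\perp+\alpha\mathcal T\psi$ produces the solution $X^\perp+\alpha\psi\nu$. The choice $\psi=\phi$ gives the path laws of $S$. Define $S'$ by $\psi=|\phi|$.

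Since $\alpha$ is symmetric and independent of $X^\perp$, all one-time laws agree. If $\phi(s)\phi(t)<0$, the characteristic functions of $\nu\cdot(X_t-X_s)$ in the two systems are a common characteristic function times two different Gaussian factors. They differ near zero, for every control. ∎

### 6.4 Proof of Corollary 4.2

The law of $X_t^u$ is continuous in $w=\int u$ for the supremum norm. By rapid switching, agreement extends to all controls with values in a nondegenerate simplex with vertices in $U$. Let $v$ be an interior point of it. For bounded $u$ and $f$, Girsanov's theorem gives

$$\mathbb Ef(X_t^{v+\lambda u})=\mathbb E\big[f(X_t^v)\,e^{\lambda E_t-\lambda^2\langle E\rangle_t/2}\big],\qquad E_t=\int_0^t\sigma^{-1}(s,X^v_s)u_s\cdot dW_s .$$

Since $\langle E\rangle_t$ is bounded, this is an entire function of $\lambda$. The two systems agree for small real $\lambda$, hence for $\lambda=1$. This proves (1).

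For (2), the policy can output only finitely many step controls. Let $\Omega_u$ be the set of paths on which it outputs $u$. Pathwise uniqueness and induction over the decision times show that the closed-loop law is $\sum_u1_{\Omega_u}P^u$. ∎

### 6.5 Proof of Lemma 3.3

**1. Controls.** Let $Q$ be a period cell in the periodic case, and $[-\Lambda^2,\Lambda^2]^n$ in the compact case. Take $r\in[0,1/2]$, and independent phases $\theta_j$ uniform on $\{0,2\pi/3,4\pi/3\}$.

During $I_j$, distribute the shift $h$ on $Q$ with density

$$\frac{1+2r\cos(\theta_j-\xi_j\cdot h)}{2|Q|}.$$

Outside the pulses use $r=0$. Spread the remaining mass uniformly on $Q$ in the periodic case, and put it at a remote point in the compact case. For $|y|\le\Lambda^2/2$ and large $N$, the average of $b(y+h)$ during $I_j$ is $\bar b+rV_j(y)$, where

$$\bar b=\frac{\hat b(0)}{2|Q|},\qquad m_j=\frac{\hat b(\xi_j)}{2|Q|},\qquad V_j=e^{i\theta_j}m_je_{\xi_j}+e^{-i\theta_j}\overline{m_j}\,e_{-\xi_j}.$$

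Let $R_0=0$, with $\dot R=rV_j(R+Z)$ on $I_j$ and $\dot R=0$ elsewhere.

Apply the control $u=\dot w-\bar b$, where $w$ is Lipschitz, starts at zero, and runs rapidly through these distributions. Record $Y=X_T^u-w_T$. We always have $|Y-Z_T|\le C$. The set $\mathcal E=\{\|z\|_\gamma\le\Lambda^2/4\}$ is compact. By the averaging of Section 6.1 and Gronwall's lemma, $w$ can be chosen so that

$$|Y-Z_T-R_T|\le1/N\qquad\text{whenever }Z\in\mathcal E.\tag{5}$$

By (A4), $\mathbb P(Z\notin\mathcal E)\le2e^{-\Lambda^2/(4M)}$.

**2. Phase cycling.** For $\zeta\in\mathbb C^n$, expand $e_\zeta(R_T)$ in powers of $r$ as time-ordered integrals of the operators $V_j(\cdot+Z_s)\cdot\nabla$. Multiply by $e^{-i\sum\theta_j}$ and average over the phases. Every term that omits a pulse vanishes. At order $D$, each pulse must then occur exactly once, through its $e^{i\theta_j}$ part.

Put $\rho_0=\min(1,1/(2M))$. By (3), for $|\zeta-\eta|\le\rho_0$,

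$$[r^D]\ \mathbb E\big[e^{-i\sum\theta_j}e_\zeta(Z_T+R_T)\big]=\tau^D\,\Pi(\zeta)\,\Phi(\zeta),\qquad \Pi(\zeta)=\prod_j i\,m_j\cdot\Big(\zeta+\sum_{l>j}\xi_l\Big).\tag{6}$$

To justify the expansion, take complex $|r|\le r_0=c\Lambda^{-C_0}$. As long as $|R|\le\Lambda^{-C_0}$, we have $|V_j(R+Z)|\le2e\|b\|_\infty$. For small $c$, this bound on $R$ therefore persists up to time $T$. The integrand in (6) is then holomorphic in $r$ and bounded by $Ce^{\rho_0|Z_T|}$, which is square integrable by (A4).

**3. Division by $\Pi$.** A union bound on the sphere gives a unit vector $v\in\mathbb R^n$ with $|m_j\cdot v|\ge c|m_j|/\Lambda$ for all $j$. The polynomial $z\mapsto\Pi(\eta+zv)$ has $D\le\Lambda$ roots. Choose $\rho\in[\rho_0/2,\rho_0]$ at distance at least $c/\Lambda$ from their moduli. Then $|\Pi|\ge\Lambda^{-O(D)}$ on the circle $\zeta_s=\eta+\rho e^{2\pi is}v$. Define

$$f(y)=\tau^{-D}\int_0^1\frac{e^{i\zeta_s\cdot y}}{\Pi(\zeta_s)}ds,\qquad J(r)=\mathbb E\big[e^{-i\sum\theta_j}f(Z_T+R_T)\big].$$

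For real $y$,

$$|f(y)|+|\nabla f(y)|\le\Lambda^{O(D+1)}e^{\rho_0|y|}.\tag{7}$$

Also $|J|\le\Lambda^{O(D+1)}$ on $|r|\le r_0$. The function $\Phi$ is holomorphic for $|\operatorname{Im}\zeta|<1/M$. By (6) and the mean value property, $[r^D]J=\Phi(\eta)$.

**4. Interpolation.** Let $L=\lceil\Lambda^{1-\delta/2}\rceil$, so that $(D+1)\log\Lambda=o(L)$. Put $r_1=r_0/100$, and interpolate $J$ at the nodes $lr_1/L$, $0\le l\le L$. The coefficient of $r^D$ in the interpolant has the form $\sum_l\lambda_lJ(lr_1/L)$. Lagrange's formula gives

$$\sum_l|\lambda_l|\le r_1^{-D}\sum_l\frac{2^LL^L}{l!\,(L-l)!}\le r_1^{-D}(4e)^L .$$

Interpolation is exact on the Taylor polynomial of degree $L$. By Cauchy's estimates, the Taylor remainder on $[0,r_1]$ is at most $\Lambda^{O(D+1)}100^{-L}$. Since $4e/100<e^{-2}$, the error in the coefficient is at most $\Lambda^{O(D+1)}e^{-2L}\le e^{-L}/2$.

Replace each value of $J$ by the mean of $e^{-i\sum\theta_j}f(Y)$ over $\lfloor\sqrt N/(L+1)\rfloor$ runs. The weights and the constant in (7) are $N^{o(1)}$. By (5), (7) and the Cauchy–Schwarz inequality, this adds a bias of $N^{-1+o(1)}$ and a standard deviation of $N^{-1/4+o(1)}$. The total error is at most $e^{-L}$ for large $N$. ∎

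### 6.6 Proof of the upper bounds in Theorem 4.3

For $\sigma=0$, the solution map $z\mapsto x$ and its inverse $z=x-\int(b(x)+u)$ are Lipschitz in the supremum norm, uniformly in $u$. Up to constants, both risks are therefore risks for estimating the law $\mu$ of $Z$ in the distance $d$.

Let $\rho_*=\gamma$ for part (2), and $\rho_*=\gamma/(1+\gamma)$ for part (3). Fix a small $\delta>0$, and set

$$\varepsilon=\Lambda^{-(1-3\delta)\rho_*},\qquad k=\lceil\varepsilon^{-(1+\delta)/\gamma}\rceil,\qquad K=\lceil\varepsilon^{-1-\delta}\rceil,\qquad t_j=jT/k .$$

For large $N$, we have $nk\le\Lambda^{1-\delta}$ in part (2), and $nkK\le\Lambda^{1-\delta}$ in part (3).

**1. Smoothed angles.** For a fixed integer $p$, let $\mathsf K_K$ be the probability density on the circle proportional to $\big(\sin(\lfloor K/p\rfloor x/2)/\sin(x/2)\big)^{2p}$. This Jackson kernel has degree at most $K$, and mass $O((Ks)^{1-2p})$ outside $[-s,s]$.

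Consider the angles $\xi^i\cdot Z_{t_j}$ for $0\le j<k$, and the angles $\varepsilon\,\mathbf e_i\cdot Z_T$, all modulo $2\pi$. Add independent errors with density $\mathsf K_K$ to the former and $\mathsf K_{K^2}$ to the latter. Let $\pi$ be the resulting joint density with respect to normalized Haar measure.

For $p$ and $N$ large, the following hold together with probability at least $1-\varepsilon$: $\|Z\|_\gamma\le\varepsilon^{-\delta}$, the first errors are at most $\varepsilon$, and the last errors are at most $\varepsilon^2$. On this event the last angles give $Z_T$ within $O(\varepsilon)$, and $Z$ oscillates by $O(\varepsilon)$ on each grid interval.

Proceed backwards from $T$, lifting each angle to the real value nearest the one found at the next grid time. Invert the basis $(\xi^i)$ and interpolate linearly. This defines a measurable map $\mathcal U$ from angles to paths with $d(\mathcal U_\#\pi,\mu)\le C\varepsilon$. It remains to estimate $\pi$ in $L^1$ with error $O(\varepsilon)$.

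**2. Reduction to pulse moments.** Attach $K$ intervals of length $\tau$ to each pair $(j,i)$, all disjoint and contained in $[t_j,t_j+nK\tau]$. The density $\pi$ is the expectation of a product of shifted kernels. In the Fourier expansion of the factor indexed by $(j,i)$, replace each $e^{il\xi^i\cdot Z_{t_j}}$ with $0<|l|\le K$ as follows.

- In part (2), use the average of $e^{il\xi^i\cdot Z_s}$ over the first attached interval.
- In part (3), use the product of the averages of $e^{i\operatorname{sgn}(l)\xi^i\cdot Z_s}$ over the first $|l|$ attached intervals.

Call the resulting expectation $\tilde\pi$. Each replacement changes a term by at most $CK^2\tau^\gamma\|Z\|_\gamma$. Each factor therefore changes in $L^1$ by at most $\Delta=CK^3\tau^\gamma\|Z\|_\gamma$. The original factors have unit norm, so

$$\|\tilde\pi-\pi\|_1\le\mathbb E(1+\Delta)^{nk}-1\le\mathbb Ee^{nk\Delta}-1 .$$

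Choose $\tau$ to be a negative power of $\Lambda$ such that $nK\tau\le T/k$ and $nk\Delta\le\varepsilon\|Z\|_\gamma/M$. Jensen's inequality and (A4) give $\|\tilde\pi-\pi\|_1\le2^\varepsilon-1\le\varepsilon$.

**3. Estimation.** The trigonometric polynomial $\tilde\pi$ has $\exp(O(k\log\Lambda))=N^{o(1)}$ coefficients. Each is a known number of modulus at most one times a moment (4). The hypotheses of Lemma 3.3 hold, using (A5) in part (2). Estimating every coefficient takes $N^{1/2+o(1)}$ runs, and the mean $L^1$ error is at most

$$\exp\big(O(\Lambda^{1-\delta}\log\Lambda)-\Lambda^{1-\delta/2}\big)=o(\varepsilon).$$

Take the positive part of the real part of this estimate and normalize it, using the uniform density if it vanishes. This at most doubles the $L^1$ distance to $\pi$. Its image under $\mathcal U$ has risk $O(\varepsilon)$. Since $\delta$ is arbitrary, both upper bounds follow. ∎

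### 6.7 Proof of the lower bounds in Theorem 4.3

Let $\chi_1,\dots,\chi_k$ be tent functions of height one on the $k$ equal subintervals of $[0,T]$.

**1. Complete trajectories.** Take $k\asymp\log N$ with $2^{k-1}\ge2N$, and $\varepsilon=ck^{-\gamma}$. For small $c$, every law on the paths $\varepsilon\sum_jy_j\chi_j\mathbf e_1$, $y\in\{0,1\}^k$, satisfies (A4).

Draw a function $\{0,1\}^{k-1}\to\{0,1\}$ uniformly at random, and let $y$ be uniform on its graph. A trajectory reveals only its own $y$, so at least half the values of the function remain unseen. Flipping all unseen values preserves the posterior and moves $\mu$ by at least $\varepsilon/2$. The Bayes risk is thus at least $\varepsilon/4$. This proves part (1), and completes part (2).

**2. Analytic dependence of a snapshot.** Assume now that $b$ is bounded and holomorphic in a strip. Let $\alpha$ be a centered isotropic Gaussian vector with density $p_0$, small enough that $\mathbb Ee^{|\alpha|/M}\le3/2$. Take $Z=\alpha+z$ with $z=\sum_jy_j\chi_j\mathbf e_1$.

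We claim that, for some $\rho\in(0,1]$ and every measurable $|f|\le1$, the function $F(y)=\mathbb Ef(X_t^u)$ is holomorphic and bounded by $C$ near $\{\max_j|\operatorname{Im}y_j|\le\rho\}$. The constants $\rho$ and $C$ do not depend on $k$, $u$, $t$ or $f$.

Indeed, the density of $X_t^u$ at $x$ is

$$p_0(R_0)\exp\Big(-\int_0^t\operatorname{div}b(R_s+z_s+w_s)\,ds\Big),$$

where $\dot R=b(R+z+w)$ is solved backwards from $R_t=x-z_t-w_t$. The tents do not overlap, so $\|\operatorname{Im}z\|_\infty\le\rho$. On a narrower strip, $\nabla b$ is bounded and $|\operatorname{Im}b(x)|\le C|\operatorname{Im}x|$. Gronwall's lemma gives $|\operatorname{Im}R|\le C\rho$, so for small $\rho$ the complex solution exists and is holomorphic in $y$. Also $|R_0-R_t|\le C$. The continued density is therefore bounded by $C\exp(-c|x-\operatorname{Re}z_t-w_t|^2)$, which proves the claim.

**3. A law that hides parity.** Fix a small $\delta>0$, and set

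$$\psi(x)=\prod_{l\ge1}\operatorname{sinc}^2(c_\delta\,l^{-1-\delta}x),\qquad 2c_\delta\sum_ll^{-1-\delta}=1,$$

where $\operatorname{sinc}x=\sin x/x$. This function is entire, with $\psi(0)=1$ and $|\psi(x)|\le e^{|\operatorname{Im}x|}$. For real $x$, the first $\lfloor(c_\delta|x|/e)^{1/(1+\delta)}\rfloor$ factors are at most $e^{-2}$. Hence $0\le\psi(x)\le Ce^{-c|x|^{1-\delta}}$.

Put $\psi_\varepsilon(x)=\psi(x)e^{-\varepsilon x^2}$. Treating $|x|\le1/\varepsilon$ and $|x|>1/\varepsilon$ separately gives

$$\psi_\varepsilon(x)\le Ce^{-c\varepsilon^\delta|x|},\qquad x\in\mathbb R.\tag{8}$$

Let $h$ be bounded and holomorphic near $\{|\operatorname{Im}x|\le\rho\}$. Integrate $\psi_\varepsilon(x)h(\varepsilon x)/\sin\pi x$ along the lines $\operatorname{Im}x=\pm\rho/\varepsilon$. For small $\varepsilon$, the residue theorem and $\pi>3$ give

$$\Big|\sum_{l\in\mathbb Z}(-1)^l\psi_\varepsilon(l)h(\varepsilon l)\Big|\le\sqrt{\frac\pi\varepsilon}\ \frac{e^{2\rho/\varepsilon}}{\sinh(\pi\rho/\varepsilon)}\sup|h|\le e^{-\rho/\varepsilon}\sup|h| .$$

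Let $l_1,\dots,l_k$ be independent integers with weights proportional to $\psi_\varepsilon$. The normalizing sum is at least one. Applying the last inequality in each variable yields

$$\big|\mathbb E\big[(-1)^{l_1+\dots+l_k}F(\varepsilon l_1,\dots,\varepsilon l_k)\big]\big|\le Ce^{-\rho k/\varepsilon}.\tag{9}$$

**4. Two hypotheses.** Let $\mu_+$ and $\mu_-$ be the laws of $Z=\alpha+\varepsilon\sum_jl_j\chi_j\mathbf e_1$, with $\alpha$ independent of the $l_j$, conditioned on $\sum_jl_j$ being even and odd respectively. By (9) with $F=1$, both parities have probability $1/2+O(e^{-\rho k/\varepsilon})$. By (9) again, the two laws of any snapshot are within $Ce^{-\rho k/\varepsilon}$ in total variation. Successive coupling bounds the distance between the two full experiments by $CNe^{-\rho k/\varepsilon}$, even for adaptive learners.

Paths with different $(l_j)$ are at distance at least $\varepsilon/2$, as one sees by comparing time zero with the tent midpoints. Hence $d(\mu_+,\mu_-)\ge\varepsilon/2$.

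Take $k=\lceil\varepsilon^{-(1-2\delta)/\gamma}\rceil$. Then $\|Z-\alpha\|_\gamma\le C\varepsilon^{2\delta}\max_j|l_j|$. By (8), under either hypothesis, $\mathbb E\exp(c\varepsilon^\delta\max_j|l_j|)\le Ck\varepsilon^{-\delta}$. Jensen's inequality gives

$$\mathbb E\exp(\|Z-\alpha\|_\gamma/M)\le(Ck\varepsilon^{-\delta})^{C\varepsilon^\delta}\longrightarrow1 .$$

Both laws therefore satisfy (A4) for small $\varepsilon$.

Finally, choose $\varepsilon=c\Lambda^{-\gamma/(1+\gamma-2\delta)}$ with $c$ so small that $\rho k/\varepsilon\ge2\Lambda$. The distance between the experiments tends to zero, and Le Cam's two-point bound gives a risk of at least $c\varepsilon$. Letting $\delta\to0$ proves part (4). ∎

### 6.8 Proof of Corollary 4.4

We first estimate $b$ at a polynomial rate. Take $Q$ as in Section 6.5, $\tau=N^{-1/8}$, and a small $\kappa>0$. Draw $h$ uniformly in $Q$. Move $w$ from zero to $h$ in time $\tau^2$, hold it there, and record $Y=X_\tau-h$. Then

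$$Y=Z_\tau+\tau b(Z_0+h)+O\big(\tau^{1+\gamma}(1+\|Z\|_\gamma)\big).$$

Let $\xi\neq0$ belong to the dual lattice of $Q$, with $|\xi|\le N^\kappa$. Since $\mathbb Ee^{-i\xi\cdot h}=0$, a first-order expansion gives, for $\zeta\in\mathbb R^n$,

$$\frac{|Q|}{i\tau}\,\mathbb E\,e^{i\zeta\cdot Y-i\xi\cdot h}=\zeta\cdot\hat b(\xi)\ \mathbb Ee^{i(\zeta+\xi)\cdot Z_0}+O\big(|Q|(1+|\zeta|^2)\tau^\gamma\big).$$

The error includes the event $|Z_0|>\Lambda^2/2$, whose probability is smaller than any power of $1/N$.

Use $\zeta=-\xi$ and $\zeta=-\xi+\mathbf e_i/(2M)$. The expectation on the right has modulus at least $1/2$, because $\mathbb E|Z_0|\le M$, and it can be estimated from snapshots at time zero. Dividing by it and subtracting recovers each component of $\hat b(\xi)$. With $\sqrt N$ runs per frequency, the mean error is $N^{-\gamma/8+O(\kappa)+o(1)}$.

For small $\kappa$, a Fejér sum then estimates the Lipschitz function $b$ uniformly on $Q$, up to an additive constant, with mean error $O(N^{-c})$. The constant is fixed by the zero mean or by the known bound on the support. Choose a nearly closest $\tilde b\in\mathcal B$. After decreasing $c$, we have $\|\tilde b-b\|_\infty\le N^{-c}$ with probability at least $1-N^{-c}$. This stage uses fewer than $N/2$ runs.

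On fresh runs, apply Section 6.6 as if the drift were $\tilde b$. By Gronwall's lemma, the true states differ from those of the system $(\tilde b,Z)$ by $O(N^{-c})$, uniformly in the control. By (7), every moment estimate changes by $N^{-c+o(1)}$ in mean. This is negligible in Lemma 3.3. Using $\tilde b$ to form $\hat P^u$ adds a further $O(N^{-c})$. ∎
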